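\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\sH}{\mathsf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}

\title{Convergence of fictitious play uniformly in the number of players\\
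in weakly interacting symmetric stochastic differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markovian fictitious play, that is, undamped simultaneous best response, in $N$-player stochastic differential games with private states, compact action set, bounded coefficients, and additive idiosyncratic and common noise. The pointwise best response is assumed Lipschitz in the gradient and contractive in the opponents' actions. One opponent's action is assumed to affect a player's running cost, and one opponent's state that player's equilibrium value, at order $1/N$. Nothing is assumed about the iterates. For symmetric games and initial policies, we prove geometric convergence on every finite horizon with constants independent of $N$, at all states with bounded empirical first moment. If the pointwise best response ignores the opponents' actions, the error after $m$ rounds is at most $(C/m)^{m/2}$. Without symmetry, $O(\log N+\log(1/\varepsilon))$ rounds give accuracy $\varepsilon$. The assumptions hold for smooth periodic Lasry--Lions monotone games. Without the bound on the equilibrium values, a smooth symmetric game can need order $N/\log N$ rounds. The main tool is a gradient estimate for symmetric systems of Kolmogorov equations with bounded measurable drift, whose constant does not depend on $N$.
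\end{abstract}

\section{Introduction}

Many stochastic differential games in economics and finance involve a large number of players, each of whom matters little to any other. Interbank lending~\cite{CFS} is a standard example, and many more are described in~\cite{CD}. Dynamic programming characterizes the closed-loop equilibrium of such a game by the Nash system, which consists of $N$ coupled Hamilton--Jacobi--Bellman equations in a dimension proportional to $N$.

Deep fictitious play~\cite{Hu,HH,HHL}, named after Brown's procedure~\cite{Brown}, was designed for values of $N$ at which this system cannot be discretized. In each round, every player computes a best response to the policies that the others used in the previous round. The method is only useful if the number of rounds grows slowly with $N$, and the existing theory does not show that it does. Han, Hu and Long~\cite{HHL} proved geometric convergence on short horizons. Andersson, Andersson and Ljung~\cite{AAL} obtained geometric and super-exponential rates for the fully coupled formulation, assuming uniform regularity bounds on the iterates. Their estimate has a contraction factor of order $N/\beta$ and a prefactor $e^{\beta T}$, so it becomes informative after a number of rounds of order $N$. Yet their experiment converges faster with twenty players than with two. For symmetric games on a finite state space, H\"ofer, Lauri\`ere, Soner and Yan~\cite{HLSY} proved a factorial rate, again with constants depending on $N$.

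The mean field literature gives reason to doubt that a uniform rate exists. There, one usually responds to a frozen flow of population distributions. This iteration can oscillate~\cite{Lau}, and outside contractive regimes its convergence theory relies on averaging or damping, together with a potential or monotone structure~\cite{CH,P20,LP,YCLZ,Mey}. Averaged schemes with population-dependent policies were proposed in~\cite{P22}.

In this paper we show that undamped best response to Markov policies converges at a rate independent of $N$. We consider games with private states, compact action set, bounded coefficients and additive nondegenerate noise, under the Lipschitz and contraction conditions of Section~\ref{sec:setting}. The main hypothesis concerns only the equilibrium values:
\begin{equation}\label{eq:introW}
 \|D_jV^i\|\le L/N\qquad\text{for } j\ne i .
\end{equation}
The error we control is the largest value error among the players, plus the policy error and the gain from deviating, both averaged over the players. At states with bounded empirical first moment, and on any finite horizon, we prove the following.
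\begin{itemize}
\item If the game and the measurable initial policy are symmetric, the error decays geometrically with constants independent of $N$. If the pointwise best response does not depend on the opponents' actions, the error is at most $(C/m)^{m/2}$. In that case $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds give accuracy $\varepsilon$ for every $N$ (Theorem~\ref{thm:main}).
\item With $K$ types of players, $O(\log K+\log(1/\varepsilon))$ rounds suffice. The choice $K=N$ covers games without any symmetry (Theorem~\ref{thm:main}).
\item For periodic mean field data, \eqref{eq:introW} holds whenever the master equation has a classical solution. By~\cite{CDLL}, the rate $(C/m)^{m/2}$ therefore holds in smooth Lasry--Lions monotone games, with common noise and without a potential (Corollary~\ref{cor:MF}).
\item Hypothesis~\eqref{eq:introW} cannot be dropped: one smooth symmetric game needs at least order $N/\log N$ rounds (Proposition~\ref{prop:slow}).
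\end{itemize}

The difficulty is that a best response is a function of a gradient. The usual gradient estimate in dimension $Nd$ loses a factor $\sqrt N$ when each opponent has a bounded drift. This loss is avoided if the drift is uniformly Lipschitz. Uniform bounds of that kind are known for monotone equilibria~\cite{CR,CJR,JM}, but their proofs use the equilibrium structure, which an iterate does not have. We instead estimate only the derivative of each player's value in that player's own state, averaged over the players. Proposition~\ref{prop:diag} bounds this quantity with no regularity of the drift at all. To our knowledge this estimate is new. Its proof combines the entropy inequality with chaining. The weighted iteration that converts it into a rate is the familiar one, used in~\cite{HHL,AAL}.

Section~\ref{sec:setting} describes the games. Section~\ref{sec:FP} contains the scheme, the assumptions and the convergence analysis, and ends with the main theorem. Section~\ref{sec:examples} treats mean field games and the lower bound. The appendix derives~\eqref{eq:introW} from the master equation.

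\section{General setting and preliminaries}\label{sec:setting}

\subsection{Function spaces and preliminaries}

Fix $T>0$, $\sigma_0\ge0$, $d\ge1$ and $N\ge2$. Put $\I=\{1,\dots,N\}$, $n=Nd$ and $Q_T=[0,T]\times\R^n$. We write $x=(x^1,\dots,x^N)$ with $x^i\in\R^d$, $D_i$ for the gradient in $x^i$, and $D$ for the full gradient. Euclidean norms are denoted by $\|\cdot\|$. For $N$-tuples of numbers or vectors we also use the averaged quantities
\[
 |y|_p=\Big(\frac1N\sum_{i\in\I}\|y^i\|^p\Big)^{1/p},\qquad
 |y|_\infty=\max_{i\in\I}\|y^i\|,\qquad
 \langle y,z\rangle=\frac1N\sum_{i\in\I}y^i\cdot z^i .
\]
The norms $|\cdot|_p$ increase with $p$.

Let $\Gamma$ be the $n\times n$ matrix with blocks $(\delta_{ij}+\sigma_0^2)I_d$. Set $\Sigma=\Gamma^{1/2}$ and $\cL=\frac12\Tr(\Gamma D^2)$. Since $(\Gamma^{-1}y)^i=y^i-\sigma_0^2(1+N\sigma_0^2)^{-1}\sum_jy^j$, we have
\begin{equation}\label{eq:Gamma}
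 \Gamma\ge I,\qquad |\Gamma^{-1}y|_\infty\le2|y|_\infty .
\end{equation}
A \emph{drift bounded by $B$} is a Borel map $\beta\colon[0,\infty)\times\R^n\to\R^n$ with $|\beta|_\infty\le B$, so that $\|\beta\|\le B\sqrt N$. The \emph{$\beta$-diffusion} solves $dX_s=\beta(s,X_s)\,ds+\Sigma\,d\bW_s$, where $\bW$ is an $n$-dimensional Brownian motion. We put $\cA^\beta=\partial_t+\cL+\beta\cdot D$. For smooth positive $\omega$,
\begin{equation}\label{eq:conj}
 \cA^{\beta+\Gamma D\log\omega}\Big(\frac\phi\omega\Big)
 =\frac{\cA^\beta\phi}{\omega}-\frac\phi\omega\,\frac{\cA^\beta\omega}{\omega}.
\end{equation}

We use two classical facts about relative entropy. The first is the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
 \E_P[\varphi]\le\Ent(P\,|\,Q)+\log\E_Q[e^\varphi].
\end{equation}
For the second, let $P,Q$ be the laws of two diffusions as above on an interval of length $r$, with the same starting point and with drifts differing by at most $\Lambda$ in Euclidean norm. Girsanov's theorem and~\eqref{eq:Gamma} give
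\begin{equation}\label{eq:Gir}
 \Ent(P\,|\,Q)\le r\Lambda^2/2 .
\end{equation}

Let $\cW$ be the space of bounded continuous functions $\phi$ on $Q_T$ that belong to $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, with $\phi(T,\cdot)\in C^2_b$ and $(\partial_t+\cL)\phi$ bounded. Such functions satisfy Duhamel's formula for the semigroup $P_r=e^{r\cL}$, and hence have bounded, uniformly continuous gradients. It\^o's formula applies to them along every $\beta$-diffusion~\cite[Section~2.10]{Kry}. Equations in $\cW$ are understood almost everywhere. The following standard estimate is the one that loses $\sqrt N$.

\begin{lemma}\label{lem:crude}
Let $\phi\in\cW$, let $\beta$ be bounded by $B$, and let $0<r\le(16B^2N)^{-1}$. With suprema over $[t,T]\times\R^n$,
\[
 \sup\|\Sigma D\phi\|\le 2r^{-1/2}\sup|\phi|+4r^{1/2}\sup|\cA^\beta\phi|+2\sup\|\Sigma D\phi(T,\cdot)\| .
\]
\end{lemma}

\begin{proof}
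Denote the left-hand side by $G$. Differentiate Duhamel's formula on $[s,(s+r)\wedge T]$ and use $\|\Sigma DP_u\varphi\|\le u^{-1/2}\sup|\varphi|$. This gives
\[
 G\le r^{-1/2}\sup|\phi|+\sup\|\Sigma D\phi(T,\cdot)\|+2r^{1/2}\big(\sup|\cA^\beta\phi|+B\sqrt N\,G\big).
\]
The coefficient of $G$ on the right is at most $1/2$.
\end{proof}

\subsection{The stochastic differential game}

Let $A$ be a compact subset of a Euclidean space. A policy of player $i$ is a Borel map $\alpha^i\colon Q_T\to A$. Given $\alpha=(\alpha^i)_{i\in\I}$ and $X_t=x$, the states and costs are
\begin{align*}
 dX^i_s&=b^i\big(s,X_s,\alpha^i(s,X_s)\big)\,ds+dW^i_s+\sigma_0\,dW^0_s,\\
 J^i(t,x,\alpha)&=\E\Big[\int_t^Tf^i\big(s,X_s,\alpha(s,X_s)\big)\,ds+g^i(X_T)\Big].
\end{align*}
Here $W^0,\dots,W^N$ are independent $d$-dimensional Brownian motions, so the noise has covariance $\Gamma$. We assume that $g^i\in C^2_b(\R^n)$, and that $b^i,f^i$ are Borel functions, continuous in the actions. For some $L\ge1$, the quantities $\operatorname{diam}A$, $\|b^i\|$ and $|f^i|$ are at most $L$, and
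\begin{equation}\label{eq:Lip}
\begin{aligned}
 \|b^i(t,x,a)-b^i(t,x,\tilde a)\|&\le L\|a-\tilde a\|,&&a,\tilde a\in A,\\
 |f^i(t,x,\ba)-f^i(t,x,\tilde\ba)|&\le L|\ba-\tilde\ba|_1,&&\ba,\tilde\ba\in A^N,\ a^i=\tilde a^i .
\end{aligned}
\end{equation}

\subsection{Synthesis through dynamic programming}

We suppress $(t,x)$ and write $\ba^{-i}$ for the opponents' actions. For $p\in\R^d$, put
\[
 \cH^i(p,\ba)=b^i(a^i)\cdot p+f^i(\ba),\qquad H^i(p,\ba^{-i})=\min_{a^i\in A}\cH^i(p,\ba).
\]
Both functions are $L$-Lipschitz in $p$, and $L$-Lipschitz in $\ba^{-i}$ for the norm $|\cdot|_1$. We assume that the minimizer $\kappa^i(p,\ba^{-i})$ is unique, and that $\kappa(\bp,\ba)=(\kappa^i(p^i,\ba^{-i}))_{i\in\I}$ satisfies
\begin{equation}\label{eq:kappa}
 |\kappa(\bp,\ba)-\kappa(\tilde\bp,\tilde\ba)|_{4/3}\le L|\bp-\tilde\bp|_{4/3}+\theta|\ba-\tilde\ba|_{4/3}
\end{equation}
for some $\theta\in[0,1)$. This is the contraction condition of~\cite{AAL}, in the norm suited to our estimates.

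For $w=(w^i)_{i\in\I}$, define the \emph{diagonal gradient}
\[
 \nabla w=(D_1w^1,\dots,D_Nw^N).
\]
The Nash system for $V=(V^i)_{i\in\I}$ is
\begin{equation}\label{eq:Nash}
\begin{gathered}
 (\partial_t+\cL)V^i+\sum_{j\ne i}b^j(\alpha^{j,*})\cdot D_jV^i+H^i(D_iV^i,\alpha^{-i,*})=0,\\
 V^i(T,\cdot)=g^i,\qquad \alpha^*=\kappa(\nabla V,\alpha^*).
\end{gathered}
\end{equation}
By~\eqref{eq:kappa}, the last relation determines $\alpha^*$ as a Lipschitz function of $\nabla V$. The nonlinearity is thus locally Lipschitz in the gradients and grows linearly. A contraction argument in Duhamel's formula gives a unique local solution, and the singular Gronwall inequality extends it to a unique $V\in\cW^N$. By It\^o's formula, $\alpha^*$ is a Nash equilibrium from every $(t,x)$, with values $V$.

\subsection{Examples of games}

\begin{example}
Let $A\subset\R^d$ be convex, $b^i=a^i$, and
\[
 f^i=\tfrac12\|a^i\|^2+\theta\,a^i\cdot\bar a^{-i}+f^i_1(t,x),\qquad \bar a^{-i}=\frac1{N-1}\sum_{j\ne i}a^j,
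\]
with $f_1^i$ bounded. Then $\kappa^i$ is the projection of $-p-\theta\bar a^{-i}$ onto $A$, so~\eqref{eq:Lip} and~\eqref{eq:kappa} hold uniformly in $N$.
\end{example}

\begin{example}[Mean field data]\label{ex:MF}
Let $A\subset\R^d$ and $\mu^i_x=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}$. Take
\[
 b^i=a^i,\qquad f^i=f_0(x^i,a^i)+\cF(x^i,\mu^i_x),\qquad g^i=\cG(x^i,\mu^i_x).
\]
The functions $f_0,\cF,\cG$ are continuous and independent of $N$, and their state and measure arguments live on a flat $d$-dimensional torus. Put $\sH(y,p)=\max_{a\in A}\{-a\cdot p-f_0(y,a)\}$. We assume that $D_p\sH$ exists, is locally Lipschitz, and is Lipschitz in $p$ uniformly in $y$. Then $\kappa^i=-D_p\sH(x^i,p)$, and~\eqref{eq:Lip} and~\eqref{eq:kappa} hold uniformly in $N$ with $\theta=0$. For instance, the unit ball $A$ with $f_0=-(1-\|a\|^2)^{1/2}$ gives $\sH=(1+\|p\|^2)^{1/2}$.
\end{example}

\section{Fictitious play and its convergence}\label{sec:FP}

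Start from any joint policy $\alpha^0$. In round $m\ge1$, player $i$ finds the unique solution $V^{i,m}\in\cW$ of
\begin{equation}\label{eq:FP}
 (\partial_t+\cL)V^{i,m}+\sum_{j\ne i}b^j(\alpha^{j,m-1})\cdot D_jV^{i,m}+H^i(D_iV^{i,m},\alpha^{-i,m-1})=0,
 \qquad V^{i,m}(T,\cdot)=g^i,
\end{equation}
and the policies are updated by $\alpha^m=\kappa(\nabla V^m,\alpha^{m-1})$. Thus $V^{i,m}$ is the optimal cost against $\alpha^{-i,m-1}$, and $\alpha^{i,m}$ attains it. This is the scheme of~\cite{HHL,AAL}, and the $V^{i,m}$ are the decoupling fields of the FBSDEs studied there. We write
\[
 w^m=V^m-V,\qquad \delta\alpha^m=\alpha^m-\alpha^*,\qquad \beta^m=\big(b^j(\alpha^{j,m})\big)_{j\in\I},
\]
and measure the error by
\begin{equation}\label{eq:Psi}
 \Psi^m(t,x)=|w^m(t,x)|_\infty+|\delta\alpha^m(t,x)|_{4/3}
 +\frac1N\sum_{i\in\I}\big(J^i(t,x,\alpha^m)-V^{i,m+1}(t,x)\big).
\end{equation}
The $i$th summand in the last term is the most that player $i$ can gain by deviating from $\alpha^m$.

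\subsection{Assumptions}

Divide $\I$ into $K$ sets, called \emph{types}. A permutation $\pi$ of $\I$ is \emph{admissible} if it preserves each type. It acts on $N$-tuples by $(\pi y)^i=y^{\pi(i)}$. A family $(\phi^i)_{i\in\I}$ is \emph{equivariant} if $\phi^i(t,\pi x)=\phi^{\pi(i)}(t,x)$ for all admissible $\pi$. In addition to the setting of Section~\ref{sec:setting}, we impose two conditions.

\begin{enumerate}[label=(\Alph*)]
\item\label{A} \textbf{Symmetry within types.} The families $g$, $\alpha^0$ and $(b^i(\cdot,\cdot,a))_{i\in\I}$, $a\in A$, are equivariant, and $f^i(t,\pi x,\pi\ba)=f^{\pi(i)}(t,x,\ba)$ for all admissible $\pi$.
\item\label{B} \textbf{Weak interaction at equilibrium.} $\|D_jV^i\|\le L/N$ on $Q_T$ for all $j\ne i$.
\end{enumerate}

Symmetric games have $K=1$. For $K=N$, Assumption~\ref{A} is empty. By uniqueness for~\eqref{eq:Nash} and~\eqref{eq:FP}, it implies that every $w^m$ is equivariant.

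\subsection{Convergence analysis}

The analysis has three parts. We first bound the value error by the previous policy error. We then prove the diagonal gradient estimate. Finally, we use it to bound the new policy error by the value error, which closes the iteration.

\subsubsection{Notation}

Constants $C$ depend only on $d,L,T,\sigma_0$ unless stated otherwise. Define
\[
 \psi(x)=\frac1N\sum_{i\in\I}\big(1+\|x^i\|^2\big)^{1/2},\qquad
 \|v\|_{p,\gamma,t}=\sup_{s\in[t,T],\,y\in\R^n}e^{-\gamma\psi(y)}|v(s,y)|_p .
\]
Then $1\le\psi(x)\le1+|x|_1$. Also $\|D_i\psi\|\le1/N$, and $D^2\psi$ is block diagonal with $0\le D^2\psi\le I/N$. Hence, for $\gamma\in[0,1]$ and any drift $\beta$ bounded by $L$,
\begin{equation}\label{eq:weight}
 |\Gamma D\psi|_\infty\le1+\sigma_0^2,\qquad
 |\cA^\beta e^{\gamma\psi}|\le Ce^{\gamma\psi},\qquad
 \E\big[e^{\gamma\psi(X_s)}\big]\le Ce^{\gamma\psi(x)} .
\end{equation}
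In the last bound, $X$ is the $\beta$-diffusion started at $(t,x)$ and $s\in[t,T]$.

\subsubsection{Value error}

We subtract the equations in such a way that the policy error multiplies only derivatives of the equilibrium. This is why no bound on the iterates is needed.

\begin{lemma}\label{lem:value}
Under Assumption~\ref{B}, for all $m\ge1$, $\gamma\in[0,1]$ and $t\in[0,T]$,
\begin{align}
 \|w^m\|_{\infty,\gamma,t}&\le C\int_t^T\|\delta\alpha^{m-1}\|_{4/3,\gamma,s}\,ds,\label{eq:value}\\
 |\cA^{\beta^{m-1}}w^m|_{4/3}&\le2L|\nabla w^m|_{4/3}+2L^2|\delta\alpha^{m-1}|_{4/3}.\label{eq:source}
\end{align}
\end{lemma}

\begin{proof}
There is a Borel field $c^i$ with $\|c^i\|\le L$ such that
\[
 H^i(D_iV^{i,m},\alpha^{-i,m-1})-H^i(D_iV^i,\alpha^{-i,m-1})=c^i\cdot D_iw^{i,m}.
\]
Subtracting~\eqref{eq:Nash} from~\eqref{eq:FP} gives $w^{i,m}(T,\cdot)=0$ and
\[
 (\partial_t+\cL)w^{i,m}+\sum_{j\ne i}\beta^{j,m-1}\cdot D_jw^{i,m}+c^i\cdot D_iw^{i,m}+S^i=0,
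\]
where
\[
 S^i=\sum_{j\ne i}\big(b^j(\alpha^{j,m-1})-b^j(\alpha^{j,*})\big)\cdot D_jV^i
 +H^i(D_iV^i,\alpha^{-i,m-1})-H^i(D_iV^i,\alpha^{-i,*}).
\]
By~\eqref{eq:Lip} and~\ref{B}, $|S^i|\le2L^2|\delta\alpha^{m-1}|_1$, and~\eqref{eq:source} follows. Let $X$ be the diffusion whose drift is $\beta^{m-1}$ with the $i$th component replaced by $c^i$. Then $w^{i,m}(t,x)=\E\int_t^TS^i(s,X_s)\,ds$, and~\eqref{eq:weight} gives~\eqref{eq:value}.
\end{proof}

\subsubsection{Diagonal gradient estimate}

This part does not involve the game. Its constants depend only on $d$ and the drift bound $B$.

\begin{proposition}\label{prop:diag}
Let $\beta$ be any drift bounded by $B\ge1$, and let $w\in\cW^N$ be equivariant with $w(T,\cdot)=0$. For all $0<h\le(4B)^{-2}$ and $(t,x)\in Q_T$,
\[
 |\nabla w(t,x)|_{4/3}\le C\big(h^{-1/2}+\log(K\psi(x))\big)\|w\|_{\infty,0,t}
 +Ch^{1/2}\|\cA^\beta w\|_{4/3,0,t},
\]
where $C$ depends only on $d$ and $B$.
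\end{proposition}

We prepare the proof with three lemmas. Put $F=-\cA^\beta w$, extend $w$ and $F$ by zero after time $T$, and shift time so that $t=0$. Write $\psi=\psi(x)$ and
\[
 M_0=\sup|w|_\infty,\qquad M=M_0+h\sup|F|_{4/3}.
\]
By duality, it suffices to fix $\lambda\in(\R^d)^N$ with $|\lambda|_4\le1$ and prove
\begin{equation}\label{eq:goal}
 |\langle\lambda,\nabla w(0,x)\rangle|\le CMh^{-1/2}+CM_0\log(K\psi).
\end{equation}
Let $X$ be the $\beta$-diffusion with $X_0=x$, and define $\xi_r\in\R^N$ by $\xi^i_r=\lambda^i\cdot(\Gamma^{-1}(X_r-x))^i$. Split it into a Gaussian part and a drift part, $\xi_r=\xi_r^{\mathrm G}+\xi_r^{\mathrm D}$, where $\xi_r^{\mathrm G,i}=\lambda^i\cdot(\Sigma^{-1}\bW_r)^i$. By~\eqref{eq:Gamma}, for $r\le h$,
\begin{equation}\label{eq:xi}
 |\xi_r^{\mathrm D}|_4\le2Br,\qquad \E|\xi_r|_4\le3^{1/4}\sqrt r+2Br\le2\sqrt r .
\end{equation}
For bounded $\R^N$-valued functions $v$, set
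\[
 q(r;v)=\frac1r\,\E\langle\xi_r,v(r,X_r)\rangle,\qquad [v]_r=\big(\E|v(r,X_r)|_4^4\big)^{1/4}.
\]
The quantity $q(r;w)$ is a difference quotient at time scale $r$. It approximates $\langle\lambda,\nabla w(0,x)\rangle$ for small $r$, and it is at most $2Mh^{-1/2}$ at $r=h$. The first lemma shows that doubling the scale has a cost independent of $N$. It can be viewed as a two-time version of F\"ollmer's entropy bound for time-reversed drifts~\cite{Fol}.

\begin{lemma}\label{lem:double}
Let $v=Rw-w_0$, where $w_0\in\R^N$ and $R$ is a linear map with $|Ry|_{4/3}\le2|y|_{4/3}$. For $0<2r\le h$,
\[
 |q(r;v)-q(2r;v)|\le B[v]_{2r}+4M\sqrt r/h .
\]
\end{lemma}

\begin{proof}
By It\^o's formula on $[r,2r]$,
\[
 q(r;v)=\frac1r\,\E\langle\xi_r,v(2r,X_{2r})\rangle+\frac1r\,\E\Big\langle\xi_r,\int_r^{2r}RF(s,X_s)\,ds\Big\rangle .
\]
By H\"older's inequality and~\eqref{eq:xi}, the second term is at most $4M\sqrt r/h$ in absolute value. The first term minus $q(2r;v)$ equals $(2rN)^{-1}\E[\Phi\cdot Z]$, where
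\[
 \Phi=\big(v^i(2r,X_{2r})\lambda^i\big)_{i\in\I},\qquad Z=\Gamma^{-1}(2X_r-X_{2r}-x).
\]
Let $P$ be the law of $X$ on $[0,2r]$, and $Q$ the corresponding law with zero drift. Under $Q$, the vector $Z$ is centered Gaussian with covariance $2r\Gamma^{-1}\le2rI$, and it is independent of $X_{2r}$. Since $\Phi$ is a function of $X_{2r}$,
\[
 \E_Q\exp\big(u\,\Phi\cdot Z-u^2r\|\Phi\|^2\big)\le1,\qquad u\in\R .
\]
By~\eqref{eq:Gir}, $\Ent(P\,|\,Q)\le B^2Nr$. So~\eqref{eq:DV} gives $u\,\E[\Phi\cdot Z]\le B^2Nr+u^2r\,\E\|\Phi\|^2$. Optimizing in $u$ yields
\[
 |\E[\Phi\cdot Z]|\le2rB\big(N\,\E\|\Phi\|^2\big)^{1/2}.
\]
Finally, $\E\|\Phi\|^2\le N|\lambda|_4^2\,[v]_{2r}^2\le N[v]_{2r}^2$.
\end{proof}

There are about $\log N$ dyadic scales between $h/N$, where Lemma~\ref{lem:crude} applies, and $h$. To sum over them without loss we use symmetry. The next lemma shows that nearby players of the same type have nearby values of $w$ on average. Its random swap argument is modeled on information-theoretic generalization bounds such as those of~\cite{SZ}.

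\begin{lemma}\label{lem:swap}
Let $\pi$ be an admissible involution, and define $\Delta_\pi(y)\in[0,1]$ by
\[
 \Delta_\pi(y)^2=\frac1N\sum_{i\in\I}\min\big(1,\|y^i-y^{\pi(i)}\|^2\big).
\]
Then $|w(s,y)-\pi w(s,y)|_1\le11M(\Delta_\pi(y)/h)^{1/2}$ for all $s\ge0$ and $y\in\R^n$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_\pi(y)$. If $\Delta=0$, then $\pi y=y$ and the claim follows from equivariance. Otherwise put $\tau=h\Delta$. The indices with $\|y^i-y^{\pi(i)}\|>1$ contribute at most $2M\Delta^2$ to the left-hand side. Let $\mathcal J$ contain one index from each remaining transposition of $\pi$, so that $\#\mathcal J\le N/2$.

Let $\epsilon=(\epsilon_i)_{i\in\mathcal J}$ be independent uniform signs. Obtain $y^\epsilon$ from $y$ by exchanging $y^i$ and $y^{\pi(i)}$ whenever $\epsilon_i=-1$. Then $\|y^\epsilon-y\|\le\Delta\sqrt N$. By equivariance, $w^i(s,y^\epsilon)$ equals $w^i(s,y)$ if $\epsilon_i=1$ and $w^{\pi(i)}(s,y)$ if $\epsilon_i=-1$. Given $\epsilon$, let $Y_u$ be the position at time $s+u$ of the $\beta$-diffusion started at $(s,y^\epsilon)$. For $i\in\mathcal J$,
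\[
 w^i(s,y)-w^{\pi(i)}(s,y)=2\,\E[\epsilon_iw^i(s,y^\epsilon)]
 =2\,\E\Big[\epsilon_i\Big(w^i(s+\tau,Y_\tau)+\int_0^\tau F^i(s+u,Y_u)\,du\Big)\Big].
\]
Let $\varsigma_i$ be the sign of the left-hand side, and put $S=\sum_{i\in\mathcal J}\varsigma_i\epsilon_iw^i(s+\tau,Y_\tau)$. Summing over $i$ gives
\begin{equation}\label{eq:swap}
 |w(s,y)-\pi w(s,y)|_1\le\frac4N\,\E S+\frac{4M\tau}h+2M\Delta^2 .
\end{equation}

Let $P$ be the law of $(\epsilon,Y_\tau)$. Let $Q$ be the product of the uniform law on signs and the Gaussian law with mean $y$ and covariance $\tau\Gamma$. Given $\epsilon$, the process $Y_u-(1-u/\tau)(y^\epsilon-y)$ starts at $y$, ends at $Y_\tau$, and has a drift of Euclidean norm at most $\sqrt N(B+\Delta/\tau)$. Relative entropy decreases on passing to the endpoint, so~\eqref{eq:Gir} gives
\[
 \Ent(P\,|\,Q)\le N\big(B\sqrt\tau+\Delta/\sqrt\tau\big)^2 .
\]
Under $Q$ the signs are independent of $Y_\tau$, and therefore $\log\E_Qe^{uS}\le u^2M^2N/4$. Using~\eqref{eq:DV} and optimizing in $u>0$, we obtain $\E S\le MN(B\sqrt\tau+\Delta/\sqrt\tau)$. Since $4B\sqrt h\le1$, the right-hand side of~\eqref{eq:swap} is at most
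\[
 M\big(\sqrt\Delta+4\sqrt{\Delta/h}+4\Delta+2\Delta^2\big)\le11M\sqrt{\Delta/h}.\qedhere
\]
\end{proof}

It follows that $w(r,X_r)$ is close to a subspace whose dimension is bounded independently of $N$. The projection of $\xi_r^{\mathrm G}$ onto such a subspace is small.

\begin{lemma}\label{lem:cells}
For each $\ell\in(0,1]$ there is a deterministic orthogonal projection $\Pi$ on $\R^N$, which is a contraction for every $|\cdot|_p$, such that for $0<r\le h$,
\begin{align}
 [(I-\Pi)w]_r&\le CMh^{-1/8}(\ell+\sqrt r)^{1/8},\label{eq:cellA}\\
 \E|\Pi\xi^{\mathrm G}_r|_1&\le C\big(K\psi^d\ell^{-3d}\,r/N\big)^{1/2}.\label{eq:cellB}
\end{align}
\end{lemma}

\begin{proof}
Call player $i$ \emph{outer} if $\|x^i\|>\psi\ell^{-2}$. By Markov's inequality, there are at most $\ell^2N$ outer players. Group them by type. Group the other players by type and by the cube containing $x^i$ in a grid of mesh $\ell$. This gives $k\le CK\psi^d\ell^{-3d}$ groups. Let $\Pi$ replace each coordinate by the average over its group.

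For a group $G$, the sum $\sum_{i\in G}\xi_r^{\mathrm G,i}$ is centered with variance at most $r\sum_{i\in G}\|\lambda^i\|^2$, by~\eqref{eq:Gamma}. Hence
\[
 \E|\Pi\xi_r^{\mathrm G}|_1\le\frac1N\sum_G\Big(r\sum_{i\in G}\|\lambda^i\|^2\Big)^{1/2}\le(kr/N)^{1/2},
\]
which is~\eqref{eq:cellB}.

Next identify each group with a cyclic group. Let $\pi$ act on it by $i\mapsto u-i$, where $u$ is a uniform random element, independent of $X$. Then $\pi$ is an admissible involution and $\pi(i)$ is uniform in the group of $i$. Thus $\Pi$ is the expectation of $\pi$.

If $i\ne j$ lie in the same group and are not outer, then $X^i_r-X^j_r$ is the sum of a vector of norm at most $\sqrt d\,\ell+2Br$ and a centered Gaussian vector with covariance $2rI_d$. Together with the bound on the number of outer players, this gives $\E\,\Delta_\pi(X_r)^2\le C(\ell^2+r)$. By Lemma~\ref{lem:swap} and Jensen's inequality,
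\[
 \E|(I-\Pi)w(r,X_r)|_1\le CMh^{-1/2}(\ell+\sqrt r)^{1/2}.
\]
Now~\eqref{eq:cellA} follows from $|y|_4^4\le|y|_\infty^3|y|_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
We use the scales $2^{-j}h$, $j\ge0$. Let $r_0$ be the scale in $(h/(2N),h/N]$, and let $r_1$ be the smallest scale that is at least $h\min(1,K\psi^d/N)$. Then $r_0\le r_1\le4K\psi^dr_0$. The terms $4M\sqrt r/h$ from Lemma~\ref{lem:double} sum to at most $CMh^{-1/2}$ over all scales.

\smallskip\noindent\emph{Step 1: scales below $r_0$.}
We have $\sup|F^i|\le NM/h$ for each $i$. Lemma~\ref{lem:crude} with $r=h/N$ therefore gives $\|\Sigma Dw^i\|\le6M\sqrt{N/h}$. For $v=w-w(0,x)$, It\^o's formula reads
\[
 v^i(r,X_r)=\int_0^r\Sigma Dw^i(s,X_s)\cdot d\bW_s-\int_0^rF^i(s,X_s)\,ds .
\]
By the Burkholder--Davis--Gundy inequality, $[v]_r\le CM\sqrt{rN/h}$ for $r\le r_0$.

By the It\^o isometry, the covariance of $\xi_r^{\mathrm G,i}$ with this stochastic integral is $\E\int_0^r\lambda^i\cdot D_iw^i(s,X_s)\,ds$. For fixed $N$, the other contributions to $\E[\xi^i_rv^i(r,X_r)]$ are $O(r^{3/2})$. Since $Dw$ is bounded and continuous, $q(r;v)\to\langle\lambda,\nabla w(0,x)\rangle$ as $r\to0$.

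Sum Lemma~\ref{lem:double} over the scales below $r_0$, and note that $|q(r_0;v)-q(r_0;w)|\le2BM$ by~\eqref{eq:xi}. We obtain
\begin{equation}\label{eq:step1}
 |\langle\lambda,\nabla w(0,x)\rangle-q(r_0;w)|\le CMh^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 2: scales between $r_0$ and $r_1$.}
There are at most $\log_2(4K\psi^d)$ doublings, and $[w]_r\le M_0$. By Lemma~\ref{lem:double},
\begin{equation}\label{eq:step2}
 |q(r_0;w)-q(r_1;w)|\le BM_0\log_2(4K\psi^d)+CMh^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 3: scales above $r_1$.}
We claim that
\begin{equation}\label{eq:step3}
 |q(r_1;w)|\le CMh^{-1/2}.
\end{equation}
If $r_1=h$, this follows from~\eqref{eq:xi}. Otherwise $r_1\ge K\psi^dh/N$. Put $s_j=2^jr_1$ for $0\le j\le J$, where $s_J=h$. Let $\Pi_j$ be the projection of Lemma~\ref{lem:cells} for $\ell_j=2^{-j/(6d)}$, and let $\Pi_{-1}=0$. With $v_j=(I-\Pi_j)w$, we have the telescoping identity
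\begin{equation}\label{eq:chain}
 q(r_1;w)=\sum_{j=0}^{J}q\big(s_j;(\Pi_j-\Pi_{j-1})w\big)
 +\sum_{j=0}^{J-1}\big(q(s_j;v_j)-q(s_{j+1};v_j)\big)+q(h;v_J).
\end{equation}
Set $\varepsilon_j=(\ell_j+\sqrt{s_j})^{1/8}$. Both $(\ell_j)$ and $(s_j)$ are geometric sequences bounded by one, so $\sum_j\varepsilon_j\le C$.

The last term of~\eqref{eq:chain} is at most $4Mh^{-1/2}$ in absolute value, by~\eqref{eq:xi}. By Lemma~\ref{lem:double} and~\eqref{eq:cellA}, the $j$th term of the second sum is bounded by $CMh^{-1/8}\varepsilon_j+4M\sqrt{s_j}/h$.

In the first sum, we treat the two parts of $\xi$ separately. Since $(\Pi_j-\Pi_{j-1})w=v_{j-1}-v_j$, the drift part contributes at most
\[
 2B\big([v_{j-1}]_{s_j}+[v_j]_{s_j}\big)\le CMh^{-1/8}\varepsilon_j .
\]
For $j=0$ this uses $[w]_{s_0}\le M$ and $\ell_0=1$. Since the projections are self-adjoint, \eqref{eq:cellB} shows that the Gaussian part contributes at most
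\[
 \frac M{s_j}\,\E\big[|\Pi_j\xi^{\mathrm G}_{s_j}|_1+|\Pi_{j-1}\xi^{\mathrm G}_{s_j}|_1\big]
 \le CM\Big(\frac{K\psi^d\,2^{j/2}}{N\,2^jr_1}\Big)^{1/2}\le CMh^{-1/2}2^{-j/4}.
\]
Summing these bounds over $j$ proves~\eqref{eq:step3}. Together, \eqref{eq:step1}, \eqref{eq:step2} and~\eqref{eq:step3} give~\eqref{eq:goal}.
\end{proof}

\subsubsection{Policy error}

The term $\log\psi(x)$ is unbounded on $\R^n$. We absorb it by increasing the spatial weight slightly in each round.

\begin{lemma}\label{lem:weighted}
Let $\beta$ be bounded by $L$, and let $w\in\cW^N$ be equivariant with $w(T,\cdot)=0$. If $0\le\gamma<\gamma+\eta\le1$ and $0<h\le(4(L+1+\sigma_0^2))^{-2}$, then
\[
 \|\nabla w\|_{4/3,\gamma+\eta,t}\le C\big(h^{-1/2}+\log(K/\eta)\big)\|w\|_{\infty,\gamma,t}
 +Ch^{1/2}\|\cA^\beta w\|_{4/3,\gamma+\eta,t}.
\]
\end{lemma}

\begin{proof}
Fix $s\in[t,T]$ and $x\in\R^n$, and put
\[
 \omega(y)=\tfrac12e^{\gamma(\psi(y)-\psi(x))}+\tfrac12e^{(\gamma+\eta)(\psi(y)-\psi(x))}.
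\]
The family $\tilde w=w/\omega$ belongs to $\cW^N$ and is equivariant. By~\eqref{eq:weight}, the drift $\tilde\beta=\beta+\Gamma D\log\omega$ is bounded by $L+1+\sigma_0^2$. By~\eqref{eq:conj} and~\eqref{eq:weight},
\begin{align*}
 \|\tilde w\|_{\infty,0,t}&\le2e^{\gamma\psi(x)}\|w\|_{\infty,\gamma,t},\\
 \|\cA^{\tilde\beta}\tilde w\|_{4/3,0,t}&\le2e^{(\gamma+\eta)\psi(x)}\|\cA^\beta w\|_{4/3,\gamma+\eta,t}+C\|\tilde w\|_{\infty,0,t}.
\end{align*}
Since $\omega(x)=1$ and $\|D_i\omega(x)\|\le1$, we also have $|\nabla w(s,x)|_{4/3}\le|\nabla\tilde w(s,x)|_{4/3}+\|\tilde w\|_{\infty,0,t}$. Apply Proposition~\ref{prop:diag} to $\tilde w$ at $(s,x)$ and divide by $e^{(\gamma+\eta)\psi(x)}$. The claim follows from $e^{-\eta\psi}\log(K\psi)\le\log(K/\eta)+1$.
\end{proof}

\begin{proposition}\label{prop:policy}
Let Assumptions~\ref{A} and~\ref{B} hold. There are $h_0\in(0,1)$ and $C_1\ge1$, depending only on $d,L,T,\sigma_0$, with the following property. For $m\ge1$ and $0<h\le h_0$, put $\rho=\theta+C_1(\sqrt h+h\log(Km))$. Then
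\[
 \|\delta\alpha^k\|_{4/3,1,0}\le Le^{T/h}\rho^k\quad(0\le k\le m),\qquad
 \|\nabla w^m\|_{4/3,1,0}\le Le^{T/h}\rho^m .
\]
\end{proposition}

\begin{proof}
For $0\le k\le m$, define
\[
 E_k=\sup_{t\in[0,T]}e^{-(T-t)/h}\|\delta\alpha^k\|_{4/3,k/m,t}.
\]
Then $E_0\le L$. Let $k\ge1$. By~\eqref{eq:value},
\[
 \|w^k\|_{\infty,(k-1)/m,t}\le Che^{(T-t)/h}E_{k-1}.
\]
Apply Lemma~\ref{lem:weighted} to $w^k$ with $\beta=\beta^{k-1}$, $\gamma=(k-1)/m$ and $\eta=1/m$. Using~\eqref{eq:source}, we get
\[
 \|\nabla w^k\|_{4/3,k/m,t}\le C\big(\sqrt h+h\log(Km)\big)e^{(T-t)/h}E_{k-1}+C\sqrt h\,\|\nabla w^k\|_{4/3,k/m,t}.
\]
The left-hand side is finite. Choose $h_0$ so that $C\sqrt{h_0}\le1/2$, and absorb the last term. By~\eqref{eq:kappa},
\[
 |\delta\alpha^k|_{4/3}\le L|\nabla w^k|_{4/3}+\theta|\delta\alpha^{k-1}|_{4/3}.
\]
With $C_1=2CL$, this gives $E_k\le\rho E_{k-1}$ and $\|\nabla w^k\|_{4/3,k/m,0}\le e^{T/h}\rho E_{k-1}$. Both claims follow, since the norms decrease in the weight parameter.
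\end{proof}

\subsubsection{Main theorem}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let Assumptions~\ref{A} and~\ref{B} hold with $K$ types. There is a constant $C$, depending only on $d,L,T,\sigma_0$ and $\theta$, such that the following holds for all $m\ge1$ and $(t,x)\in Q_T$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta=0$, then
\[
 \Psi^m(t,x)\le e^{\psi(x)}\Big(\frac C{\sqrt m}+\frac{C\log K}m\Big)^m .
\]
\item If $0<\theta<1$, then
\[
 \Psi^m(t,x)\le e^{\psi(x)}\,\theta^m\exp\big(Cm^{2/3}+C\sqrt{m\log K}\big).
\]
\end{enumerate}
In particular, $C$ does not depend on $N$, on $K$, or on the initial policy.
\end{theorem}

\begin{proof}
We first estimate the gain from deviating. Let $X$ be the $\beta^m$-diffusion started at $(t,x)$. By It\^o's formula and~\eqref{eq:Nash}, $J^i(t,x,\alpha^m)-V^i(t,x)=\E\int_t^TR^i(s,X_s)\,ds$, where
\[
 R^i=\cH^i(D_iV^i,\alpha^m)-H^i(D_iV^i,\alpha^{-i,*})
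 +\sum_{j\ne i}\big(b^j(\alpha^{j,m})-b^j(\alpha^{j,*})\big)\cdot D_jV^i .
\]
The action $\alpha^{i,m}$ attains the minimum defining $H^i(D_iV^{i,m},\alpha^{-i,m-1})$. Therefore
\begin{align*}
 \cH^i(D_iV^i,\alpha^m)
 &\le H^i(D_iV^{i,m},\alpha^{-i,m-1})+L\|D_iw^{i,m}\|+L|\alpha^m-\alpha^{m-1}|_1\\
 &\le H^i(D_iV^i,\alpha^{-i,*})+2L\|D_iw^{i,m}\|+L|\delta\alpha^m|_1+2L|\delta\alpha^{m-1}|_1 .
\end{align*}
By~\ref{B}, the sum in $R^i$ is at most $L^2|\delta\alpha^m|_1$. Average over $i$ and use~\eqref{eq:weight}. Then apply~\eqref{eq:value} with $\gamma=1$ to $w^m$ and $w^{m+1}$. This gives
\[
 e^{-\psi(x)}\Psi^m(t,x)\le C\big(\|\nabla w^m\|_{4/3,1,0}+\|\delta\alpha^m\|_{4/3,1,0}+\|\delta\alpha^{m-1}\|_{4/3,1,0}\big).
\]
Since $\rho^{-1}\le h^{-1/2}\le e^{1/h}$, Proposition~\ref{prop:policy} yields, for every $h\in(0,h_0]$,
\[
 \Psi^m(t,x)\le Ce^{\psi(x)+(T+1)/h}\big(\theta+C_1\sqrt h+C_1h\log(Km)\big)^m .
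\]
For (i), take $h=h_0/m$ and use $\log m\le\sqrt m$. For (ii), use $(\theta+u)^m\le\theta^me^{mu/\theta}$ and take $h=h_0/(m^{2/3}+\sqrt{m\log K})$.
\end{proof}

\begin{remark}
Suppose that $|x|_1$ stays bounded. In both cases $O(\log K+\log(1/\varepsilon))$ rounds give $\Psi^m\le\varepsilon$. For $K=1$ and $\theta=0$, the number of rounds is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. We do not know whether the dependence on $\log K$ is necessary.

The theorem counts rounds of exact best responses and does not address the cost of computing one. It also does not cover the linear--quadratic experiment of~\cite{AAL}, whose actions and coefficients are unbounded.
\end{remark}

\section{Mean field examples}\label{sec:examples}

\subsection{Monotone games}

Consider Example~\ref{ex:MF}. The master equation for $U=U(t,y,\mu)$ is
\begin{equation}\label{eq:master}
\begin{aligned}
 &\partial_tU+\frac{1+\sigma_0^2}2\Big(\Delta_yU+\int\dv_zD_\mu U\,d\mu\Big)
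 +\sigma_0^2\int\dv_yD_\mu U\,d\mu+\frac{\sigma_0^2}2\iint\Tr D^2_{\mu\mu}U\,d\mu\,d\mu\\
 &\qquad-\sH(y,D_yU)-\int D_\mu U(t,y,\mu,z)\cdot D_p\sH\big(z,D_yU(t,z,\mu)\big)\,\mu(dz)+\cF(y,\mu)=0,
\end{aligned}
\end{equation}
with $U(T,\cdot,\cdot)=\cG$. Here $D_\mu$ is the intrinsic derivative of~\cite{CDLL}. We call a solution \emph{classical} if $\partial_tU$, $D_yU$, $D_y^2U$, $D_\mu U$, $D_yD_\mu U$, $D_zD_\mu U$ and $D^2_{\mu\mu}U$ exist and are bounded and continuous. When $\sigma_0=0$, Lipschitz continuity of $D_\mu U$ in $\mu$ may replace the condition on $D^2_{\mu\mu}U$.

Cardaliaguet, Delarue, Lasry and Lions~\cite[Section~2.4]{CDLL} proved that a classical solution exists on every horizon under the following condition. Their normalization of the noise differs from ours by a rescaling of time.

\begin{enumerate}[label=(M)]
\item\label{M} The Hamiltonian $\sH$ is smooth and globally Lipschitz, with $0<D^2_{pp}\sH\le CI$. The couplings $\cF,\cG$ have bounded derivatives of all orders in the state and the measure. They are monotone: $\int(\cF(y,\mu)-\cF(y,\mu'))\,(\mu-\mu')(dy)\ge0$ for all $\mu,\mu'$, and likewise for $\cG$.
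\end{enumerate}

\begin{corollary}\label{cor:MF}
In Example~\ref{ex:MF}, suppose that~\eqref{eq:master} has a classical solution $U$, as it does under~\ref{M}. There is a constant $C$ such that, for all $N\ge2$, all $m\ge1$, and every periodic initial policy that is equivariant under all permutations,
\[
 \sup_{Q_T}\Psi^m\le\Big(\frac Cm\Big)^{m/2},\qquad
 \max_{i\in\I}\sup_{Q_T}\big|V^{i,m}(t,x)-U(t,x^i,\mu_x^i)\big|\le\Big(\frac Cm\Big)^{m/2}+\frac CN .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:master} gives Assumption~\ref{B} with $L$ independent of $N$, and $|V^i-U(t,x^i,\mu_x^i)|\le C/N$. Apply Theorem~\ref{thm:main}(i) with $K=1$. The function $\Psi^m$ is periodic, and $\psi$ is bounded on a period cell uniformly in $N$.
\end{proof}

\subsection{Two games that differ by a sign}

Take $d=1$, $T=1$, $\sigma_0=0$, $A=[-1,1]$, $f_0=a^2/2$ and $\cF=0$. By the Cole--Hopf formula, a single player with terminal cost $-\sin y$ has value and optimal feedback
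\[
 v(t,y)=-\log\E\,e^{\sin(y+W_{1-t})},\qquad \hat a=-\partial_yv\in[-1,1].
\]
Let $\phi(t,y)$ be the expectation of the sine of the terminal state under $\hat a$, starting from $(t,y)$. This function is smooth and periodic, and $\phi\ge-v$ because the running cost is nonnegative. Define $c$ by $5c=-v(0,0)$. By Jensen's inequality, $c>0$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi=1$ on $[c,\infty)$, and put
\[
 \cG^\pm(y,\mu)=\pm\sin(y)\,\chi\Big(\int\sin\,d\mu\Big).
\]

The cost $\cG^+$ is monotone. Choose a Hamiltonian satisfying~\ref{M} that equals $p^2/2$ on $[-1,1]$ and does not depend on $y$. The resulting solution $U$ satisfies $|\partial_yU|\le1$, since it is the value of a translation-invariant control problem with a $1$-Lipschitz terminal cost. It therefore also solves the master equation of the present game, and Corollary~\ref{cor:MF} applies.

In the same game, best response to a frozen population flow can cycle forever. Start the population at $\delta_0$, with a forecast satisfying $\int\sin\,d\mu_1\ge c$. The terminal cost is then $\sin y$, and by reflection the best response produces $\int\sin\,d\mu_1=-\phi(0,0)\le-5c$. The next response produces $\phi(0,0)\ge5c$, and the two alternate. Thus Corollary~\ref{cor:MF} depends on the players responding to Markov policies.

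The cost $\cG^-$ shows that smoothness and symmetry alone give no uniform rate.

\begin{proposition}\label{prop:slow}
Take the terminal cost $\cG^-$ and the initial policy $\alpha^{i,0}(t,x)=\hat a(t,x^i)$. There is $c_1>0$ such that, for all large $N$,
\[
 |\delta\alpha^m(0,0)|_{4/3}\ge c_1\qquad\text{whenever } 0\le m\le c_1N/\log N .
\]
\end{proposition}

\begin{proof}
Put $C_0=\sup|\partial_y\phi|$, $\nu=c/C_0^2$, and
\[
 \Phi(t,x)=\frac1N\sum_{j\in\I}\phi(t,x^j)-c(1-t),\qquad \vartheta_m=2c+\frac{2m\log N}{\nu N}.
\]
For large $N$, we show by induction on $m$ that
\begin{equation}\label{eq:ind}
 |\alpha^{j,m}(t,x)-\hat a(t,x^j)|\le1/N\quad\text{for all $j\in\I$, on }\{\Phi\ge\vartheta_m\}.
\end{equation}
This is clear for $m=0$. Assume it for some $m$, and let player $i$ use any policy against $\alpha^{-i,m}$. While $\Phi>\vartheta_m$, the process $\Phi(s,X_s)$ has drift at least $c-3C_0/N\ge c/2$, and its quadratic variation grows at rate at most $C_0^2/N$. Hence $\omega=e^{-\nu N(\Phi-\vartheta_m)}$ is a supermartingale along $X$ until $\Phi$ reaches $\vartheta_m$. The probability of visiting $\{\Phi\le\vartheta_m\}$ from $(t,x)$ is therefore at most $\omega(t,x)$.

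On the complementary event, $\frac1N\sum_j\sin X_1^j>2c$, so $g^i(X_1)=-\sin X^i_1$ for large $N$. With the terminal cost $-\sin x^i$, the value of player $i$ is $v(t,x^i)$, whatever the opponents do. Thus $z=V^{i,m+1}-v(t,x^i)$ satisfies $|z|\le2\omega$ on $Q_T$.

Subtracting the equations for $V^{i,m+1}$ and $v$ gives $\cA^\beta z=0$ for some drift $\beta$ bounded by $1$. Moreover, $|D\log\omega|_\infty\le C$ and $|\cA^\beta\omega|\le CN\omega$, with $C$ independent of $m$ and $N$. At time $1$, the function $z$ vanishes where $\omega<1$, and $\|Dz\|\le C$. Apply Lemma~\ref{lem:crude} to $z/\omega$, using~\eqref{eq:conj} and $r$ of order $1/N$. This gives $\|D(z/\omega)\|\le C\sqrt N$, and so $\|Dz\|\le C\sqrt N\,\omega$.

On $\{\Phi\ge\vartheta_{m+1}\}$ we have $\omega\le N^{-2}$. Since $\kappa^i$ is $1$-Lipschitz, this proves~\eqref{eq:ind} for $m+1$, once $N$ exceeds a threshold independent of $m$.

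Now $\Phi(0,0)\ge4c$, so~\eqref{eq:ind} applies at $(0,0)$ for $m\le c\nu N/\log N$. The game is invariant under $x\mapsto-x$, $\ba\mapsto-\ba$. By uniqueness, $V^i(t,\cdot)$ is even, and hence $\alpha^*(0,0)=0$. Finally, $\hat a(0,0)>0$, because
\[
 \E\big[\cos(W_1)e^{\sin W_1}\big]=\E\big[\cos(W_1)\cosh(\sin W_1)\big]\ge e^{-1/2}-(\cosh1-1)>0 .\qedhere
\]
\end{proof}

\appendix
\section{Notes on the weak interaction condition}

The idea of comparing the Nash system with projections of $U$ is due to~\cite{CDLL}, as is the resulting $O(1/N)$ bound on the values. Related derivative bounds are proved without the master equation, under other hypotheses, in~\cite{CR,CJR,JM}. We need a gradient version of the comparison, and include its short proof.

\begin{proposition}\label{prop:master}
In Example~\ref{ex:MF}, let $U$ be a classical solution of~\eqref{eq:master}, and put $u^i(t,x)=U(t,x^i,\mu^i_x)$. There is a constant $C$, independent of $N$, such that on $Q_T$,
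\[
 |V^i-u^i|+\|D(V^i-u^i)\|\le C/N,\qquad \|D_jV^i\|\le C/N\quad(j\ne i).
\]
\end{proposition}

\begin{proof}
Constants may now depend on $U$ and the data. For $j,k\ne i$,
\begin{gather*}
 D_ju^i=\frac{D_\mu U(x^j)}{N-1},\qquad D^2_{ij}u^i=\frac{D_yD_\mu U(x^j)}{N-1},\\
 D^2_{jk}u^i=\frac{\delta_{jk}\,D_zD_\mu U(x^j)}{N-1}+\frac{D^2_{\mu\mu}U(x^j,x^k)}{(N-1)^2},
\end{gather*}
where the first arguments are $(t,x^i,\mu^i_x)$; see~\cite[Section~6.1]{CDLL}. If $\sigma_0=0$ and $D_\mu U$ is only Lipschitz, the last term is replaced, almost everywhere, by one of order $N^{-2}$. In particular, $\|D_ju^i\|\le C/N$.

Put $\bar\beta^j=-D_p\sH(x^j,D_ju^j)$. The measures $\mu_x^i$ and $\mu_x^j$ are within $C/N$ in the Wasserstein-$1$ distance. So~\eqref{eq:master} and the formulas above give
\[
 (\partial_t+\cL)u^i+\sum_{j\ne i}\bar\beta^j\cdot D_ju^i-\sH(x^i,D_iu^i)+\cF(x^i,\mu_x^i)=r^i,\qquad|r^i|\le C/N .
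\]
Also $\|\bar\beta^j(t,x)-\bar\beta^j(t,y)\|\le C(\|x^j-y^j\|+|x-y|_1)$. Thus $\bar\beta$ is Lipschitz in the Euclidean norm, uniformly in $N$.

Let $X$ be the $\bar\beta$-diffusion started at $(t,x)$, and let $\bar P_{t,s}$ denote its transition operators. For $e\in\R^n$, the process $X_u+\frac{s-u}{s-t}e$, $u\in[t,s]$, starts at $x+e$ and ends at $X_s$. Its drift differs from $\bar\beta$ by at most $C\|e\|/(s-t)$. By~\eqref{eq:Gir} and Pinsker's inequality, for bounded $\varphi$,
\begin{equation}\label{eq:smooth}
 |\bar P_{t,s}\varphi(x+e)-\bar P_{t,s}\varphi(x)|\le C(s-t)^{-1/2}\|e\|\sup|\varphi| .
\end{equation}

The difference $z^i=V^i-u^i$ vanishes at time $T$ and satisfies
\[
 -\cA^{\bar\beta}z^i=r^i+\sH(x^i,D_iu^i)-\sH(x^i,D_iV^i)-\bar\beta^i\cdot D_iz^i
 +\sum_{j\ne i}(\alpha^{j,*}-\bar\beta^j)\cdot(D_ju^i+D_jz^i).
\]
Let $\zeta(t)=\max_i\sup_x\|Dz^i(t,x)\|$. This function is continuous and $\zeta(T)=0$. Since $\|\alpha^{j,*}-\bar\beta^j\|\le C\zeta$, the right-hand side above is bounded by $C(N^{-1}+\zeta+\sqrt N\zeta^2)$. By~\eqref{eq:smooth},
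\[
 \zeta(t)\le C\int_t^T(s-t)^{-1/2}\big(N^{-1}+\zeta(s)+\sqrt N\,\zeta(s)^2\big)\,ds .
\]
On any interval $[t,T]$ on which $\zeta\le N^{-1/2}$, the singular Gronwall inequality gives $\zeta\le C_2/N$, with $C_2$ independent of $N$ and $t$. For $N>C_2^2$, continuity extends this bound to $[0,T]$. The finitely many remaining values of $N$ are covered by enlarging the constant.

It follows that $|\cA^{\bar\beta}z^i|\le C/N$, and hence $|z^i|\le C/N$. The last claim follows from $D_jV^i=D_ju^i+D_jz^i$.
\end{proof}

\end{document}
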